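\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage{hyperref}
\allowdisplaybreaks

\def\W{\mathbf{W}}
\def\C{\mathbf{C}}
\def\D{\mathbf{D}}
\def\bP{\mathbf{P}}
\def\I{\mathbf{I}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\h{\mathbf{h}}
\def\z{\mathbf{z}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bc{\mathbf{c}}
\def\bl{\mathbf{l}}
\def\be{\mathbf{e}}
\def\bzeta{\boldsymbol{\zeta}}
\def\bxi{\boldsymbol{\xi}}
\def\bmu{\boldsymbol{\mu}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\diag{\mathrm{diag}}
\def\relu{\mathrm{relu}}
\def\Var{\mathrm{Var}}
\def\op{\mathrm{op}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

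\begin{document}

\title{Rare Events of ReLU Networks:\\ Their Probabilities in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability $p$ that the output of a ReLU network with Gaussian input exceeds a threshold. Monte Carlo simulation needs about $1/p$ samples, and summing over activation patterns takes exponential time. We prove that $p$ can be computed to small relative error in polynomial time, even when it is exponentially small, as long as no single neuron has a large influence on the output. For one-hidden-layer networks and for convolutional networks with average pooling, with arbitrary weights, the algorithm reaches $p=e^{-cw}$, where $w$ is an explicit effective width. Reaching $e^{-Cw}$ is NP-hard. For fully connected networks of any fixed depth with nondegenerate neurons, we prove the analogous result up to logarithmic factors. At width $n$, it gives $\log(1/p)$ nearly $n^{1/2}$ for random networks, and nearly $n^{2/5}$ for every trained network that passes a simple sampling test. The main step is a dimension-free Poincar\'e inequality for the exponentially tilted input distribution, which need not be log-concave.
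\end{abstract}

\section{Introduction}
A neural network in a safety-critical system must fail very rarely, and one would like to compute how rarely. Chaudhari and Moura \cite{cm} view a ReLU network with Gaussian mixture input as a random affine function. They write its output distribution as a sum of Gaussian orthant probabilities, with terms indexed by activation patterns. One of their motivations is to guarantee that dangerous behavior has negligible probability. For a wide network, however, exponentially many patterns contribute to the sum. Sampling does not help, because an event of probability $p$ appears once in $1/p$ trials.

Several other methods address this problem. Linear relaxations bound the failure probability \cite{weng}, but the bounds need not be tight. Multilevel splitting \cite{webb} depends on Markov chains whose mixing time is not known. Importance sampling around dominating points \cite{bai} requires solving mixed-integer programs. Cumulant propagation \cite{wu} comes with mean squared error guarantees for wide random networks, and performs well on small probabilities in experiments. In the worst case, even deciding whether a network can fail is NP-hard \cite{katz}. For wide, nonconvex networks with high-dimensional input, we know of no general polynomial-time guarantee of small relative error once $p$ is superpolynomially small. This leads to the following question:

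\textit{How small can the failure probability of a ReLU network be, and still be computable to small relative error in polynomial time?}

Roughly, the answer is that $\log(1/p)$ can be as large as the inverse square of the largest influence of one neuron on the output, and in general no larger. Our contributions are:
\begin{itemize}
\item We give a polynomial-time algorithm for networks that are sums of subnetworks, each reading a subspace of the input. This class contains all one-hidden-layer networks, and convolutional networks of any depth with average pooling. The algorithm works for $p\ge e^{-cw}$, where $w$ is an explicit effective width (Theorem~\ref{thm:sum}).
\item We prove the same for deep, fully connected networks, losing logarithmic factors (Theorem~\ref{thm:deep}). This is our main result. At fixed depth and width $n$, it covers $p\ge\exp(-n^{2/5}/\mathrm{polylog}\,n)$ for every network that passes a polynomial-time test on typical inputs. It covers $p\ge\exp(-n^{1/2}/\mathrm{polylog}\,n)$ at random initialization (Corollaries~\ref{cor:test} and~\ref{cor:random}).
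\item We show that the problem becomes NP-hard just beyond these two theorems. The exponent in Theorem~\ref{thm:sum} is optimal up to a constant, and the one in Theorem~\ref{thm:deep} up to logarithms (Theorem~\ref{thm:hard}).
\end{itemize}

\section{Background}
We use the notation of \cite{cm}. A network with $L\ge2$ layers, widths $n_0,\dots,n_{L-1}$ and $n_L=1$ computes
\begin{align}
\h_1=\W_1\x+\mathbf b_1,\qquad \h_\ell=\W_\ell\,\relu(\h_{\ell-1})+\mathbf b_\ell,\qquad f(\x)=\h_L .
\end{align}
Its activation pattern $\bzeta(\x)=(\z_1,\dots,\z_{L-1})$ has entries $z_{\ell,i}=\1[h_{\ell,i}>0]$. We also allow fractional patterns, with entries in $[0,1]$. For a pattern $\bzeta$ and $0\le k<\ell\le L$, let
\begin{align}
\C_{\ell,k}(\bzeta)=\W_\ell\,\diag[\z_{\ell-1}]\,\W_{\ell-1}\cdots\diag[\z_{k+1}]\,\W_{k+1}.
\end{align}
Thus $\C_{L,0}$ is the slope of the affine function that the network applies. For $k\ge1$, we call entry $i$ of the row vector $\C_{L,k}$ the \textit{influence} of neuron $i$ of layer $k$.

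The input $\x$ has the standard Gaussian distribution $\gamma$ on $\R^{n_0}$. Any other mean and covariance can be absorbed into the first layer. Given $t$, we want to estimate
\begin{align}
p=P(f(\x)>t).
\end{align}
Mixtures and multiclass outputs are treated in Appendix~\ref{app}. Running times count real arithmetic operations and evaluations of $f$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{definition}
For $\lambda\ge0$, the tilted distribution is $d\nu_\lambda=e^{\lambda f}d\gamma/Z(\lambda)$, where $Z(\lambda)=\E_\gamma e^{\lambda f}$.
\end{definition}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. When a measure $\nu$ is understood, $\E$ is expectation under $\nu$, $\|U\|^2=\E|U|^2$ and $\|U\|_\infty=\sup|U|$. Test functions and vector fields lie in the Sobolev space $H^1(\nu)$.

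\begin{definition}
A measure $\nu$ satisfies the Poincar\'e inequality with defect $\theta$ if
\begin{align}
\Var_\nu F\le10\,\|\nabla F\|^2+\theta\qquad\text{for all $F$ with values in $[0,1]$.}\label{eq:wpi}
\end{align}
\end{definition}
This is a weak Poincar\'e inequality in the sense of R\"ockner and Wang \cite{rw}. Huang, Mohanty, Rajaraman and Wu \cite{hmrw} use such inequalities to sample from spin glasses.

We need four known facts. In the first three, $g$ is $b$-Lipschitz and $d\nu\propto e^gd\gamma$.
\begin{itemize}
\item[(F1)] $\E_\gamma e^{g-\E_\gamma g}\le e^{b^2/2}$ \cite{bgl}. Hence $\|d\nu/d\gamma\|_{L^2(\gamma)}\le e^{b^2}$ and $\|d\gamma/d\nu\|_{L^2(\nu)}\le e^{b^2/2}$.
\item[(F2)] $\Var_\nu F\le e^{C(1+b^2)}\|\nabla F\|^2$ for all $F$. A dimension-free bound goes back to \cite{as}, and this form follows from the Lipschitz transport map of \cite{bp}.
\item[(F3)] Suppose $g$ is smooth and $\nabla^2g\preceq R\I$ with $R\ge1$. The Langevin semigroup $P_\tau$ of $\nu$ satisfies $|\nabla P_\tau F|^2\le R$ whenever $\tau\ge1$ and $0\le F\le1$. This is the reverse local Poincar\'e inequality \cite[Theorem 4.7.2]{bgl}.
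\item[(F4)] Let $\bP_j$ be orthogonal projections and $c_j>0$, with $\sum_jc_j\bP_j\preceq\I$. Then $\E_\gamma\prod_j\phi_j(\bP_j\x)^{c_j}\le\prod_j(\E_\gamma\phi_j(\bP_j\x))^{c_j}$ for all $\phi_j\ge0$. This is the geometric Brascamp--Lieb inequality \cite{barthe}.
\end{itemize}

\textit{Example}: Let $f(\x)=n^{-1/2}\sum_{i\le n}\relu(x_i)$. Every activation pattern has probability $2^{-n}$, so for small $c$ an event of probability $e^{-cn}$ meets exponentially many patterns. A tail event of this probability becomes typical under $\nu_\lambda$ for $\lambda$ of order $\sqrt n$. Fact (F2) then bounds the Poincar\'e constant by a power of $1/p$, which is no better than Monte Carlo. In truth $\nu_\lambda$ is a product measure whose factors are tilted only by $\lambda/\sqrt n$, so its Poincar\'e constant is bounded. The next section shows that this persists when the neurons are correlated and composed in layers.

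\section{ReLU Networks under Exponential Tilting}
\label{sec:tilt}
Suppose first that $f$ is smooth, with bounded first and second derivatives, and let $\nu=\nu_\lambda$. For a vector field $V$, put
\begin{align*}
\nabla^*V=V\cdot(\x-\lambda\nabla f)-\operatorname{div}V,\qquad Q(V)=\lambda\,\E\big[V^\top\nabla^2f\,V\big].
\end{align*}
Integration by parts gives $\E[V\cdot\nabla U]=\E[U\,\nabla^*V]$ and the Bochner identity \cite{bgl}
\begin{align}
\|\nabla^*V\|^2=\|V\|^2+\E\operatorname{tr}\big[(\nabla V)^2\big]-Q(V).\label{eq:bochner}
\end{align}
The trace term is at most $\|\nabla V\|^2$, with equality when $V$ is a gradient. The generator of $P_\tau$ is $\mathcal L=-\nabla^*\nabla$.

For a ReLU network, $\nabla^2f$ is a measure carried by the boundaries between activation regions, so it has no pointwise bound. We instead bound $Q(V)$ by $\|V\|^2$ and $\|\nabla V\|^2$, as one does for singular potentials of Schr\"odinger operators \cite{mv}. The difficulty is that such a bound needs control of $\nabla^*$, whose drift $\lambda\nabla f$ is very large. Identity~\eqref{eq:bochner} controls $\nabla^*$ in terms of $Q$ itself, and both proofs below close this loop.

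\subsection{Sums of subnetworks}
\begin{definition}\label{def:sum}
A sum of subnetworks is a function $f=\sum_jf_j$, where $f_j$ is $\Lambda_j$-Lipschitz, $\Lambda_j>0$, and $f_j(\x)=f_j(\bP_j\x)$ for a nonzero orthogonal projection $\bP_j$. Its curvature and effective width are
\begin{align}
\kappa=\Big\|\sum_j\Lambda_j\bP_j\Big\|_{\op},\qquad w=\frac{|\E_\gamma\nabla f|^2}{\kappa^2}.
\end{align}
\end{definition}
Here $\E_\gamma\nabla f$ is the mean slope of the random affine function. Every one-hidden-layer network $\sum_ja_j\relu(\mathbf w_j\cdot\x+b_j)$ has this form, with $\kappa=\|\sum_j|a_j|\mathbf w_j\mathbf w_j^\top/|\mathbf w_j|\|_{\op}$. Suppose that its $n$ rows have unit length, $\|\W_1\|_{\op}=O(1)$, $|a_j|=O(n^{-1/2})$, and the mean slope has length of order one. Then $w=\Omega(n)$.

The subnetworks may be arbitrarily deep. Suppose a convolutional network outputs $n^{-1/2}$ times a sum of $n$ responses, each a $1$-Lipschitz function of its receptive field. If each pixel lies in at most $r$ receptive fields, then $\kappa\le r/\sqrt n$.

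\begin{proposition}\label{prop:sum}
Let $f$ be a sum of subnetworks and $\lambda\kappa\le1/5$. Then $\Var_{\nu_\lambda}F\le2\|\nabla F\|^2$ for all $F$. Moreover, for each unit vector $\bu$, the variable $\bu\cdot(\x-\lambda\nabla f)$ has mean $0$ and variance at most $3/2$ under $\nu_\lambda$.
\end{proposition}
\begin{proof}
Convolving each $f_j$ with a narrow Gaussian preserves $\Lambda_j$ and $\bP_j$, and both conclusions pass to the limit. So assume that each $f_j$ is smooth with bounded Hessian. Let $\|V\|_1^2=\|V\|^2+\|\nabla V\|^2$ and $\beta=\sup_V|Q(V)|/\|V\|_1^2$, which is finite. With $V_j=\bP_jV$,
\begin{align*}
V^\top\nabla^2f_j\,V=V_j^\top\nabla^2f_j\,V_j=V_j\cdot\nabla(V_j\cdot\nabla f_j)-\nabla f_j\cdot(\nabla V_j)V_j .
\end{align*}
Integrate the first term by parts. Since~\eqref{eq:bochner} gives $\|\nabla^*V_j\|\le\sqrt{1+\beta}\,\|V_j\|_1$, we obtain
\begin{align*}
\big|\E[V^\top\nabla^2f_j\,V]\big|\le\Lambda_j\|V_j\|\big(\|\nabla^*V_j\|+\|\nabla V_j\|\big)\le(2+\beta/2)\,\Lambda_j\|\bP_jV\|_1^2 .
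\end{align*}
By the definition of $\kappa$, $\sum_j\Lambda_j\|\bP_jV\|_1^2\le\kappa\|V\|_1^2$. Hence $\beta\le(2+\beta/2)/5$, so $\beta<1/2$.

Taking $V=\nabla u$ in~\eqref{eq:bochner} now gives $\|\mathcal Lu\|^2\ge\frac12\|\nabla u\|^2$. So $-\mathcal L$ has no spectrum in $(0,1/2)$, which is the first claim. Taking $V=\bu$ gives the second.
\end{proof}

Spectral conditions for fast mixing are well known for quadratic interactions \cite{bb,ekz}. Proposition~\ref{prop:sum} is a condition of the same kind for nonsmooth terms on overlapping subspaces. It gives no gain for a deep, fully connected network, where each neuron after the first layer reads the entire input.

\subsection{Fully connected networks}
Let $K\ge2$ satisfy $\|\W_\ell\|_{\op}\cdots\|\W_{k+1}\|_{\op}\le K$ for all $0\le k<\ell\le L$. Let $N$ be an integer, larger than an absolute constant, that bounds $\sum_\ell n_\ell$, $K$ and the parameter $q$ below. A fractional pattern is \textit{compatible} with $\x$ if it agrees with $\bzeta(\x)$ at every neuron with $|h_{\ell,i}(\x)|>1/N$.

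\begin{definition}\label{def:reg}
The network is $q$-regular if there are unit vectors $\bv_{\ell,i}\in\R^{n_0}$, one for each neuron and one for the output, and a set $G$ with $\gamma(G^c)\le e^{-q}$, such that every pattern $\bzeta$ compatible with a point of $G$ satisfies:
\begin{itemize}
\item[(R1)] every influence has absolute value at most $q^{-1/2}$;
\item[(R2)] $\big[\C_{\ell,0}(\bzeta)\,\bv_{\ell,i}\big]_i\ge1/K$ for all $\ell\le L$ and $i\le n_\ell$.
\end{itemize}
\end{definition}
Condition (R2) says that each preactivation increases along some fixed direction. Some such condition is needed. Without it, any network could be made to satisfy (R1) by splitting each neuron into many small copies. The parameter $q$ plays the role of $w$. Section~\ref{sec:examples} shows how to verify regularity.

\begin{proposition}\label{prop:deep}
Let $A=(K\log N)^{C_0L}$, where $C_0$ is a sufficiently large absolute constant. Suppose the network is $q$-regular, $q\ge A^4$ and $\lambda\le\sqrt q/A$. Then $\nu_\lambda$ satisfies the Poincar\'e inequality with defect $e^{-q/5}$.
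\end{proposition}

To bound $Q(V)$, we must restrict $\nabla h_{\ell,i}\cdot V$ to the surface $h_{\ell,i}=0$. This function jumps whenever an earlier neuron switches, so it is not in $H^1$. It does have half a derivative, which is the borderline regularity for restriction to a hypersurface. The proof alternates between the two statements. A restriction bound at one layer gives half a derivative at the next, and this gives a restriction bound there at the cost of a logarithm.

\begin{proof}
\textit{Step 1: smoothing.} Let $\sigma_\eta$ be the convolution of $\relu$ with a smooth even density that is supported in $[-\eta,\eta]$ and bounded by $1/\eta$. Then $\sigma_\eta=\relu$ outside $(-\eta,\eta)$, $|\sigma_\eta-\relu|\le\eta$, $0\le\sigma_\eta'\le1$ and $0\le\sigma_\eta''\le1/\eta$.

Let $\eta_0$ be the largest power of two not exceeding $N^{-6}$, and replace $\relu$ by $\sigma_{\eta_0}$. Each preactivation changes by at most $LK\sqrt N\eta_0\le N^{-3}$. So the fractional pattern $(\sigma'_{\eta_0}(\h_\ell))_\ell$ of the smoothed network is compatible with $\x$, and the density of $\nu_\lambda$ changes by a factor of at most $1.1$. It therefore suffices to prove, for the smoothed network,
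\begin{align}
\Var_\nu F\le2e\,\|\nabla F\|^2+e^{-q/4}\qquad(0\le F\le1).\label{eq:goal}
\end{align}
From now on $f$, $\h_\ell$ and $\nu$ refer to the smoothed network, and $\C_{\ell,k}$ is evaluated at its fractional pattern. The chain rule gives $\nabla\h_\ell=\C_{\ell,0}$ and
\begin{align}
\nabla^2f=\sum_{\ell<L}\sum_i[\C_{L,\ell}]_i\,\sigma''_{\eta_0}(h_{\ell,i})\,\nabla h_{\ell,i}\nabla h_{\ell,i}^\top.\label{eq:hess}
\end{align}
In particular $\lambda\|\nabla^2f\|_{\op}\le\lambda LK^3/\eta_0\le\frac12\eta_0^{-2}$. By (F1), $\nu(G^c)\le e^{\lambda^2K^2-q/2}\le e^{-q/3}$.

For a power of two $\rho\in[\eta_0,1]$ and $\Theta\ge e^{-q/3}$, let $H(\rho,\Theta)$ be the statement
\begin{align}
|Q(V)|\le\tfrac12\rho^{-2}\|V\|^2+\|\nabla V\|^2+\Theta\|V\|_\infty^2\qquad\text{for all bounded $V$.}
\end{align}
We have just seen that $H(\eta_0,e^{-q/3})$ holds. In Steps 2--4 we assume $H(\rho,\Theta)$ with $\rho\le1/2$, and deduce $H(2\rho,N^C\Theta)$.

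\textit{Step 2: restriction to one layer.} Fix a hidden neuron, with preactivation $h$ and direction $\bv$. Let $U$ be a bounded scalar function and $\eta\in[\eta_0,1]$. Let $\bar h$ be $h$ clipped to $[-\eta,\eta]$. By (R2), almost everywhere,
\begin{align*}
\bv\cdot\nabla\bar h\ge K^{-1}\1[|h|<\eta]-2K\,\1_{G^c}.
\end{align*}
Multiply by $U^2$ and integrate by parts, using $\nabla^*(U^2\bv)=U\nabla^*(U\bv)-U\,\bv\cdot\nabla U$. This gives
\begin{align*}
\E\big[\1[|h|<\eta]\,U^2\big]\le K\eta\,\|U\|\big(\|\nabla^*(U\bv)\|+\|\nabla U\|\big)+2K^2\Theta\|U\|_\infty^2 .
\end{align*}
By~\eqref{eq:bochner} and $H(\rho,\Theta)$,
\begin{align*}
\|\nabla^*(U\bv)\|^2\le2\rho^{-2}\|U\|^2+2\|\nabla U\|^2+\Theta\|U\|_\infty^2 .
\end{align*}
So for every $r\in(0,\rho]$, the arithmetic--geometric mean inequality gives
\begin{align*}
\eta^{-1}\E\big[\1[|h|<\eta]\,U^2\big]\le CK\big(r^{-1}\|U\|^2+r\|\nabla U\|^2\big)+N^C\Theta\|U\|_\infty^2 .
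\end{align*}
For a field $U$ with values in $\R^{n_\ell}$, define a seminorm $[U]_\ell$ by
\begin{align*}
[U]_\ell^2=\sup_{\eta_0\le\eta\le1}\ \eta^{-1}\sum_i\E\big[\1[|h_{\ell,i}|<\eta]\,U_i^2\big].
\end{align*}
Summing over the layer, we get an absolute constant $C_1$ such that, for all $r\in(0,\rho]$,
\begin{align}
[U]_\ell\le C\sqrt K\big(r^{-1/2}\|U\|+r^{1/2}\|\nabla U\|\big)+N^{C_1}\sqrt\Theta\,\|U\|_\infty.\label{eq:trace}
\end{align}

\textit{Step 3: passing through the layers.} Fix a bounded field $V$. Let $U_\ell=\C_{\ell,0}V$ and
\begin{align*}
m=\rho^{-1/2}\|V\|+\rho^{1/2}\|\nabla V\|+N^{C_1}\sqrt\Theta\,\|V\|_\infty .
\end{align*}
For each power of two $\eta\in[\eta_0,\rho]$, blur the masks at scale $\eta$ while keeping the same preactivations:
\begin{align*}
U_1^\eta=\W_1V,\qquad U_{\ell+1}^\eta=\W_{\ell+1}\,\diag[\sigma'_\eta(\h_\ell)]\,U_\ell^\eta .
\end{align*}
Then $U_\ell^{\eta_0}=U_\ell$, and $|U_\ell^\eta|\le K|V|$ pointwise. Put
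\begin{align*}
a_\ell=Km+\max_\eta\Big(\eta^{-1/2}\|U_\ell-U_\ell^\eta\|+\eta^{1/2}\|\nabla U_\ell^\eta\|\Big),
\end{align*}
so that $a_1\le2Km$.

Write $U_\ell=U_\ell^\rho+\sum_{\eta<\rho}(U_\ell^\eta-U_\ell^{2\eta})$, a sum of $O(\log N)$ terms. Apply~\eqref{eq:trace} to the first term with $r=\rho$, and to the term indexed by $\eta$ with $r=\eta$. Each bound is at most $C\sqrt Ka_\ell$, so
\begin{align}
[U_\ell]_\ell\le C\sqrt K(\log N)\,a_\ell.\label{eq:ta}
\end{align}

The masks $\sigma'_{\eta_0}(h)$ and $\sigma'_\eta(h)$ lie in $[0,1]$ and differ only where $|h|<\eta$. Therefore
\begin{align*}
\|U_{\ell+1}-U_{\ell+1}^\eta\|\le K\sqrt\eta\,[U_\ell]_\ell+K\|U_\ell-U_\ell^\eta\|\le K\sqrt\eta\,\big([U_\ell]_\ell+a_\ell\big).
\end{align*}
The product rule, with $|\nabla h_{\ell,i}|\le K$ and $\sigma''_\eta(h)\le\eta^{-1}\1[|h|<\eta]$, gives
\begin{align*}
\|\nabla U_{\ell+1}^\eta\|&\le K\|\nabla U_\ell^\eta\|+\frac{K^2}\eta\Big(\sum_i\E\big[\1[|h_{\ell,i}|<\eta]\,(U_{\ell,i}^\eta)^2\big]\Big)^{1/2}\\
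&\le K\eta^{-1/2}a_\ell+K^2\eta^{-1/2}\big([U_\ell]_\ell+a_\ell\big).
\end{align*}
With~\eqref{eq:ta}, these two bounds give $a_{\ell+1}\le CK^3(\log N)a_\ell$. Hence $[U_\ell]_\ell\le(CK^3\log N)^\ell m$. If $C_0$ is large enough, it follows that $\sum_{\ell<L}[U_\ell]_\ell^2\le Am^2/24$.

\textit{Step 4: closing the loop.} Use~\eqref{eq:hess} and (R1) on $G$, and the pointwise Hessian bound on $G^c$. Since $\lambda q^{-1/2}\le1/A$,
\begin{align*}
|Q(V)|&\le\lambda q^{-1/2}\sum_{\ell<L}[U_\ell]_\ell^2+\eta_0^{-2}\,\Theta\|V\|_\infty^2\\
&\le\tfrac18\rho^{-1}\|V\|^2+\tfrac18\rho\|\nabla V\|^2+N^C\Theta\|V\|_\infty^2 .
\end{align*}
This implies $H(2\rho,N^C\Theta)$. After $O(\log N)$ doublings we reach $H(1,\Theta)$ with $\Theta=N^{C\log N}e^{-q/3}$.

\textit{Step 5: the Poincar\'e inequality.} Let $0\le F\le1$, $u_\tau=P_\tau F$, $d(\tau)=\|\nabla u_\tau\|^2$ and $R=\eta_0^{-2}$. The function $d$ is nonincreasing. For $\tau\ge1$, (F3) gives $\|\nabla u_\tau\|_\infty^2\le R$. So~\eqref{eq:bochner} and $H(1,\Theta)$ give
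\begin{align*}
d'(\tau)=-2\|\mathcal Lu_\tau\|^2\le-d(\tau)+2\Theta R\qquad(\tau\ge1).
\end{align*}
Hence $d(\tau)\le e^{1-\tau}d(0)+2\Theta R$ for all $\tau\ge0$, and $d(q+1)\le e^{-q}R+2\Theta R\le3\Theta R$. At time $q+1$ the gradient is so small that the crude bound (F2) is enough:
\begin{align*}
\Var_\nu F&=2\int_0^{q+1}d(\tau)\,d\tau+\Var_\nu u_{q+1}\\
&\le2e\,\|\nabla F\|^2+4(q+1)\Theta R+3\Theta R\,e^{C(1+\lambda^2K^2)} .
\end{align*}
Since $\lambda^2K^2\le qK^2/A^2$ and $q\ge A^4$, the last two terms sum to at most $e^{-q/4}$. This proves~\eqref{eq:goal}.
\end{proof}

\section{Approximating the Tail Probability}
\label{sec:alg}
For every $\lambda$, we have $p=Z(\lambda)\,\E_{\nu_\lambda}[e^{-\lambda f}\1[f>t]]$. Algorithm~\ref{alg:tail} raises $\lambda$ until the event is no longer rare, and tracks $Z(\lambda)$ by the usual telescoping product \cite{dfk}. Its samples come from Algorithm~\ref{alg:sample}, the preconditioned Crank--Nicolson chain \cite{pcn}. Both ingredients are standard, and what is new is the guarantee. We rescale $f$, $t$ and $\lambda$ so that $f$ is $1$-Lipschitz, which does not change the tilted measures. The sample size $M$ and the chain length $T$ are sufficiently large fixed powers of $N$.

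\begin{algorithm}[htb]
\caption{EstimateTail}\label{alg:tail}
\small
\begin{algorithmic}[1]
\REQUIRE $1$-Lipschitz $f$, threshold $t$, largest tilt $\lambda_*$
\ENSURE Estimate $\hat p$
\STATE $J\gets N^4$, $\Delta\gets\lambda_*/J$, $\hat Z\gets1$
\FOR{$\lambda=0,\Delta,\dots,J\Delta$}
\STATE Draw $\x_1,\dots,\x_M$ independently by $\mathit{Sample}(\lambda)$
\IF{$f(\x_i)>t$ for at least $0.3M$ indices $i$}
\RETURN $\hat Z\cdot\frac1M\sum_ie^{-\lambda f(\x_i)}\1[f(\x_i)>t]$
\ENDIF
\STATE $\hat Z\gets\hat Z\cdot\frac1M\sum_ie^{\Delta f(\x_i)}$
\ENDFOR
\RETURN $0$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Sample}\label{alg:sample}
\small
\begin{algorithmic}[1]
\REQUIRE Tilt $\lambda$
\ENSURE Approximate sample $\x$ from $\nu_\lambda$
\STATE Draw $\x\sim\gamma$ and set $a=N^{-8}$
\FOR{$T$ steps}
\STATE Draw $\bxi\sim\gamma$ and set $\x'=\sqrt{1-a}\,\x+\sqrt a\,\bxi$
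\STATE With probability $\frac12\min\{1,e^{\lambda(f(\x')-f(\x))}\}$, set $\x\gets\x'$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Let $f$ be $1$-Lipschitz, $0<\varepsilon<1$ and $N\ge\max\{n_0,\lambda_*,1/\varepsilon,C\}$. Suppose every $\nu_\lambda$ with $\lambda\le\lambda_*$ satisfies the Poincar\'e inequality with defect $\theta\le e^{-\lambda_*^2}N^{-C}$, for a sufficiently large $C$. Then, with probability at least $3/4$, one of the following holds:
\begin{itemize}
\item[(a)] $|\hat p-p|\le\varepsilon p$;
\item[(b)] $\hat p=0$ and $\nu_{\lambda_*}(f>t)\le1/3$.
\end{itemize}
\end{lemma}
\begin{proof}
\textit{Sampling.} Fix $\nu=\nu_\lambda$ and $0\le F\le1$. Let $\x\sim\nu$, let $\x'$ be the proposal, and put $S=\E(F(\x')-F(\x))^2$. The function $\bar F(\x)=\E[F(\x')\mid\x]$ satisfies $\|F-\bar F\|^2\le S$. Also
\begin{align*}
\nabla\bar F(\x)=\sqrt{(1-a)/a}\;\E\big[\bxi\,(F(\x')-F(\x))\mid\x\big],
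\end{align*}
so $\|\nabla\bar F\|^2\le S/a$. Applying~\eqref{eq:wpi} to $\bar F$ gives $\Var_\nu F\le22S/a+2\theta$.

By (F1), both $|\x|$ and $|\bxi|$ are at most $2N^2$, except with probability $e^{-N^3}$. In that case $\lambda|\x-\x'|\le1$, and the move is accepted with probability at least $1/(2e)$. The Dirichlet form $\mathcal E$ of the chain therefore satisfies $S\le4e\,\mathcal E(F)+e^{-N^3}$. Thus $\Var_\nu F\le N^9\mathcal E(F)+\theta'$, where $\theta'=2\theta+N^9e^{-N^3}$.

The transition operator $\mathcal P$ is reversible and lazy, so $\Var_\nu\mathcal PF\le\Var_\nu F-\mathcal E(F)$. Iterating gives $\Var_\nu\mathcal P^TF\le e^{-T/N^9}+\theta'$. Take $F$ to be an indicator, and use Cauchy--Schwarz with (F1). The output of Algorithm~\ref{alg:sample} is then within total variation distance $e^{\lambda^2/2}(e^{-T/N^9}+\theta')^{1/2}$ of $\nu$. This is at most $0.01/(M(J+1))$ when $T$ and $C$ are large. So we may assume that all samples are exact.

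\textit{The product.} The function $\psi(\lambda)=\log Z(\lambda)-\lambda\E_\gamma f$ is convex and lies between $0$ and $\lambda^2/2$. Hence $0\le\psi'(\lambda)\le2\lambda$. The relative variance of $e^{\Delta f}$ under $\nu_\lambda$ equals
\begin{align*}
\chi^2(\nu_{\lambda+\Delta}\,\|\,\nu_\lambda)=e^{\psi(\lambda+2\Delta)-2\psi(\lambda+\Delta)+\psi(\lambda)}-1\le e^{2\Delta(\lambda+2\Delta)}-1\le5/N^2 .
\end{align*}
So consecutive measures are within $0.01$ in total variation. By Chebyshev's inequality, with probability $0.9$ every factor of $\hat Z$ has relative error at most $\varepsilon/(10J)$, and every observed frequency of $\{f>t\}$ is within $0.01$ of its mean. Assume this. If the loop runs to its end, then (b) holds. Otherwise it stops at $\lambda=0$ with $p\ge0.29$, or at some $\lambda$ with $0.29\le\nu_\lambda(f>t)\le0.32$.

\textit{The last factor.} For $\lambda$ of the second kind, let $\pi=\nu_\lambda(t<f<t+1/N)$. Applying~\eqref{eq:wpi} to $\min\{1,N(f-t)_+\}$ gives $0.68\,(0.29-\pi)\le10N^2\pi+\theta$. Hence $\pi\ge c/N^2$. So for $\lambda$ of either kind, the variable $e^{-\lambda(f-t)}\1[f>t]$ lies in $[0,1]$ and has mean at least $c/N^2$. With probability $0.9$, its sample mean has relative error at most $\varepsilon/2$ at all such grid points. Then (a) holds.
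\end{proof}

It remains to show that $p$ is very small in case (b).

\begin{theorem}\label{thm:sum}
Let $f$ be a sum of subnetworks with effective width $w$, and let $0<\varepsilon<1$. Algorithm~\ref{alg:tail}, with $\lambda_*=1/(5\kappa)$, runs in time polynomial in $n_0$ and $1/\varepsilon$. For every $t$, with probability at least $3/4$,
\begin{align}
|\hat p-p|\le\varepsilon p+e^{-cw}.
\end{align}
\end{theorem}
\begin{proof}
For a unit vector $\bu$, we have $|\bu\cdot\nabla f|\le\sum_j\Lambda_j|\bP_j\bu|\le(\kappa\sum_j\Lambda_j)^{1/2}\le\kappa\sqrt{n_0}$. After rescaling, then, $\lambda_*\le\sqrt{n_0}$. By Proposition~\ref{prop:sum}, Lemma~\ref{lem:alg} applies with $\theta=0$.

Suppose that case (b) holds and $w>0$. Work in the original scale, with $\lambda=\lambda_*$. Let $\nu'$ be $\nu_\lambda$ conditioned on $\{f\le t\}$, and let $H$ be its relative entropy with respect to $\gamma$. Then $H\le\log\frac32+\lambda t-\log Z(\lambda)$. Markov's inequality gives $p\le Z(\lambda)e^{-\lambda t}\le\frac32e^{-H}$.

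Let $\bu$ be the direction of $\E_\gamma\nabla f$. Each $\bu\cdot\nabla f_j$ is a function of $\bP_j\x$ that is bounded by $\Lambda_j|\bP_j\bu|$. Use (F4) with $c_j=\Lambda_j/\kappa$, and then Hoeffding's lemma. For all real $s$,
\begin{align*}
\E_\gamma e^{s\,\bu\cdot(\nabla f-\E_\gamma\nabla f)}\le\exp\Big(\sum_j\frac{s^2\Lambda_j^2|\bP_j\bu|^2}{2c_j}\Big)\le e^{s^2\kappa^2/2}.
\end{align*}
Under $\gamma$, the variable $X=\bu\cdot(\lambda\nabla f-\x)$ thus has mean $\sqrt w/5$ and is sub-Gaussian with parameter $1+\lambda\kappa=1.2$. The variational formula for entropy gives $\sqrt w/5-\E_{\nu'}X\le1.2\sqrt{2H}$.

On the other hand $\chi^2(\nu'\|\nu_\lambda)\le1/2$, so the second part of Proposition~\ref{prop:sum} gives $\E_{\nu'}X\le1$. Therefore $H\ge\frac13(\sqrt w/5-1)_+^2$. We also have $p\le\nu_\lambda(f>t)\le1/3$. The two bounds on $p$ together give $p\le e^{-cw}$.
\end{proof}

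\begin{theorem}\label{thm:deep}
There is a randomized algorithm with the following property. Given a $q$-regular network with $L$ layers, the numbers $q$, $K$ and $N$, a threshold $t$ and $\varepsilon\in[1/N,1)$, it runs in time polynomial in $N$. With probability at least $3/4$, its output satisfies
\begin{align}
|\hat p-p|\le\varepsilon p+\exp\Big(-\frac q{(K\log N)^{CL}}\Big).
\end{align}
\end{theorem}
\begin{proof}
Take $C=4C_0$, so that the additive term is $e^{-q/A^4}$. If $q<A^4$, this term exceeds $1/e$ and plain Monte Carlo suffices. Otherwise run Algorithm~\ref{alg:tail} with $\lambda_*=\sqrt q/A$. The function $f$ is $K$-Lipschitz, and $e^{-q/5}$ is smaller than $e^{-\lambda_*^2K^2}$ times the required power of $1/N$. So Proposition~\ref{prop:deep} lets us apply Lemma~\ref{lem:alg}.

Suppose that case (b) holds, and write $\lambda=\lambda_*$. Shift $f$ and $t$ so that $\E_\gamma f=0$. Let $\bv=\bv_{L,1}$ and $s=\lambda/(2K)$. For $0\le s'\le s$, Cauchy--Schwarz gives $P(\x+s'\bv\notin G)\le e^{s^2/2-q/2}\le e^{-q/4}$. By (R2), the mean slope of $f$ along $\bv$ at $\x+s'\bv$ is at least $1/(2K)$. Hence $\E_\gamma f(\x+s\bv)\ge s/(2K)$, and the variational formula gives
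\begin{align*}
\log Z(\lambda)\ge\frac{\lambda s}{2K}-\frac{s^2}2=\frac{\lambda^2}{8K^2}.
\end{align*}
Case (b) implies $e^{\lambda t}\ge\frac23Z(\lambda)$. Since $\lambda\ge A\ge4K$, we get $t\ge\lambda/(16K^2)$. By (F1),
\begin{align*}
p\le e^{-t^2/(2K^2)}\le e^{-\lambda^2/(512K^6)}\le e^{-q/A^4},
\end{align*}
as claimed.
\end{proof}

Three remarks follow. First, the algorithm does not need the directions $\bv_{\ell,i}$ or the set $G$. Second, taking the median of independent runs makes the failure probability exponentially small. Third, the method also produces failing inputs. At the tilt where the algorithm stops, accept a sample with probability $e^{-\lambda(f-t)}\1[f>t]$. After polynomially many trials, this gives an approximate sample of $\x$ conditioned on failure. It therefore samples the distribution over affine functions of \cite{cm}, conditioned on an event that direct simulation would almost never see.

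\section{Examples}
\label{sec:examples}
We verify regularity in two settings, and then give hard instances. The following lemma bounds the effect of changing a few entries of a pattern. Counting such changes is a standard step in the study of wide networks \cite{als}.

\begin{lemma}\label{lem:flip}
Let $\bzeta$ and $\bzeta'$ agree outside a set $S_k$ of neurons in each hidden layer $k$. Suppose that, for $1\le k<\ell\le L$, each row of $\C_{\ell,k}(\bzeta)$ has norm at most $\omega$ on $S_k$. Suppose also that, when $\ell<L$, each column has norm at most $\omega$ on $S_\ell$. Then, for $0\le k<\ell\le L$, each row of $\C_{\ell,k}(\bzeta')-\C_{\ell,k}(\bzeta)$ has norm at most $LK\omega$. For $k\ge1$, each entry has absolute value at most $2L^2K\omega^2$.
\end{lemma}
\begin{proof}
The difference equals each of the two sums
\begin{align*}
\sum_{k<j<\ell}\C_{\ell,j}(\bzeta)\,\diag[\z'_j-\z_j]\,\C_{j,k}(\bzeta'),\qquad\sum_{k<j<\ell}\C_{\ell,j}(\bzeta')\,\diag[\z'_j-\z_j]\,\C_{j,k}(\bzeta).
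\end{align*}
The first gives the bound on rows. It follows that each row of $\C_{\ell,j}(\bzeta')$ has norm at most $2LK\omega$ on $S_j$. Cauchy--Schwarz in the second sum then gives the bound on entries.
\end{proof}

\subsection{Trained networks}
Regularity concerns events of probability $e^{-q}$, which cannot be observed directly. It follows, however, from properties of typical inputs.

\begin{corollary}\label{cor:test}
Let all widths be at most $n\le N$. Suppose there are unit vectors $\bv_{\ell,i}$ such that, with probability at least $1/2$, the input $\x$ and its own pattern $\bzeta(\x)$ satisfy:
\begin{itemize}
\item[(T1)] all entries of $\C_{\ell,k}$, for $1\le k<\ell\le L$, have absolute value at most $K/\sqrt n$;
\item[(T2)] $[\C_{\ell,0}\bv_{\ell,i}]_i\ge2/K$ for all $\ell$ and $i$;
\item[(T3)] at most $Kn^{4/5}$ hidden neurons have $|h_{\ell,i}|\le n^{-1/5}$.
\end{itemize}
Then the network is $q$-regular for $q=n^{2/5}/(KL)^{20}$, provided that $q\ge1$.
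\end{corollary}
\begin{proof}
Let $G$ be the set of points within distance $\sqrt{2q}$ of a point that satisfies (T1)--(T3). By Gaussian isoperimetry, $\gamma(G^c)\le e^{-q}$. Let $\x\in G$, let $\x_0$ be such a nearby point, and let $\bzeta'$ be compatible with $\x$.

The pattern $\bzeta'$ can differ from $\bzeta(\x_0)$ only where $|h_{\ell,i}(\x_0)|\le n^{-1/5}$ or $|h_{\ell,i}(\x)-h_{\ell,i}(\x_0)|\ge n^{-1/5}/2$. Each $\h_\ell$ is $K$-Lipschitz, so there are at most $Kn^{4/5}+8LK^2qn^{2/5}\le2Kn^{4/5}$ such neurons. By (T1), Lemma~\ref{lem:flip} applies with $\omega^2=2K^3n^{-1/5}$.

Since $n^{1/5}\ge(KL)^{10}$, the slopes in (T2) change by at most $LK\omega\le1/K$. The influences are at most $K/\sqrt n+4L^2K^4n^{-1/5}\le q^{-1/2}$.
\end{proof}

This corollary assumes nothing about how the weights were obtained. Its hypothesis can be tested in polynomial time. One may take $\bv_{\ell,i}$ to be the direction of the average gradient of $h_{\ell,i}$ over one batch of inputs, and check (T1)--(T3) on a fresh batch. If the test succeeds with $K$ polylogarithmic and $L$ fixed, Theorem~\ref{thm:deep} reaches probabilities $\exp(-n^{2/5}/\mathrm{polylog}\,n)$.

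\subsection{Random networks}
\begin{corollary}\label{cor:random}
Fix $L$ and let $n_0=\dots=n_{L-1}=n$. Let the weights be independent $\mathcal N(0,2/n)$ variables and the biases zero. Feed the network $\bmu+\x$, for a fixed $\bmu$ with $|\bmu|\le\sqrt n$. There is $c_L>0$ such that, with probability $1-o(1)$ as $n\to\infty$, the network is $c_L\sqrt n$-regular with $K=3^L$.
\end{corollary}
\begin{proof}
Let $q=c_L\sqrt n$. Implicit constants depend on $L$ but not on $c_L$. Each estimate below fails with probability $O(e^{-3q})$ over the weights and $\x$ jointly, and there are polynomially many of them. By Markov's inequality, for all but an $o(1)$ fraction of weights they hold together outside a set of inputs of measure $e^{-q}$.

Let $\y_0=\bmu+\x$ and $\y_k=\relu(\h_k)$. Given $\y_{k-1}$, the entries of $\h_k$ are independent $\mathcal N(0,2|\y_{k-1}|^2/n)$ variables. Standard Gaussian and binomial tail bounds give $\|\W_k\|_{\op}\le3$, $|\y_k|^2\asymp n$ and $|h_{k,i}|=O(\sqrt q)$. They also show that each hidden layer has $n/2+o(n)$ active neurons, and that $S_k=\{i:|h_{k,i}|\le1/n\}$ has $O(q)$ elements.

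Now condition on $\x$ and all the $\h_k$, as in \cite{bolt}. We may write
\begin{align}
\W_{k+1}=\frac{\h_{k+1}\y_k^\top}{|\y_k|^2}+\widetilde\W_{k+1}\Pi_k,\label{eq:cond}
\end{align}
where $\Pi_k$ projects onto $\y_k^\perp$ and the $\widetilde\W_k$ are independent copies of the weights.

Fix a neuron $(\ell,i)$. Let $\D_0=\I$ and $\D_k=\diag[\z_k]$ for $k\ge1$. Define $\bc_\ell=\be_i$ and $\bc_k=\D_k\W_{k+1}^\top\bc_{k+1}$. The vector $\bc_{k+1}$ is independent of $\widetilde\W_{k+1}$ and has norm $O(1)$. Since the biases vanish, $\bc_{k+1}\cdot\h_{k+1}=h_{\ell,i}$. So row $i$ of $\C_{\ell,k}$, written as a column, is
\begin{align*}
\W_{k+1}^\top\bc_{k+1}=\frac{h_{\ell,i}\,\y_k}{|\y_k|^2}+\Pi_k\widetilde\W_{k+1}^\top\bc_{k+1}.
\end{align*}
The first term has norm $O(\sqrt{q/n})$. The second is a centered Gaussian vector with covariance at most $O(1/n)\I$. Hence each entry of the row, and its norm on $S_k$, is $O(\sqrt{q/n})$.

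Similarly, a column of $\C_{\ell,k}$ equals $\W_\ell\bu$, where $\bu$ has norm $O(1)$ and is independent of $\widetilde\W_\ell$. By~\eqref{eq:cond} and the definition of $S_\ell$, its norm on $S_\ell$ is $O(\sqrt{q/n})$. Lemma~\ref{lem:flip} therefore applies to every compatible pattern, with $\omega=O(\sqrt{q/n})$. All influences are then $O(\sqrt{q/n})$, which is at most $q^{-1/2}$ if $c_L$ is small. This is (R1).

For (R2), define $\bl_\ell=\be_i$ and $\bl_k=\W_{k+1}^\top\bl_{k+1}$. These vectors depend only on the weights. Since $\D_k\y_k=\y_k$, the projections $\D_k$ and $\Pi_k$ commute, and
\begin{align*}
\bc_k\cdot\bl_k=\frac{h_{\ell,i}\,(\h_{k+1}\cdot\bl_{k+1})}{|\y_k|^2}+\bc_{k+1}^\top\widetilde\W_{k+1}\D_k\Pi_k\widetilde\W_{k+1}^\top\bl_{k+1}.
\end{align*}
The first term is $o(1)$. By Bernstein's inequality, the second is $\frac2n\operatorname{rank}(\D_k\Pi_k)\,\bc_{k+1}\cdot\bl_{k+1}+o(1)$. The rank is $n/2+o(n)$ for $k\ge1$, and $n-1$ for $k=0$. Starting from $\bc_\ell\cdot\bl_\ell=1$, we get $\bc_0\cdot\bl_0=2+o(1)$.

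Take $\bv_{\ell,i}=\bl_0/|\bl_0|$, and note that $|\bl_0|\le3^L$. The slope of $h_{\ell,i}$ along this direction is at least $(2-o(1))3^{-L}$. By Lemma~\ref{lem:flip}, it changes by $o(1)$ at a compatible pattern.
\end{proof}

With $q$ replaced by a multiple of $\log n$, the same estimates show that random networks satisfy (T1)--(T3) with $K=O(\sqrt{\log n})$.

\subsection{Hard networks}
\begin{theorem}\label{thm:hard}
There is a constant $C$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves $|\hat p-p|\le p/2+e^{-Cw}$ with probability $3/4$ on all one-hidden-layer networks. The same holds with $e^{-Cq}$ for $q$-regular networks with $L=2$ and $K\le C$.
\end{theorem}
\begin{proof}
There is $\delta>0$ such that the following is NP-hard \cite{bk}: given a $3$-regular graph on $n$ vertices and an integer $k$, decide whether its maximum cut is at least $k$ or at most $k-\delta n$. On inputs $(\x,\x')\in\R^{2n}$, let
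\begin{align*}
g(\x)=\sum_{\text{edges }ij}|x_i-x_j|-3\sum_i(|x_i|-1)_+,\qquad f(\x,\x')=\frac{g(\x)+\sum_ix_i'}{\lceil\sqrt n\,\rceil}.
\end{align*}
This is a one-hidden-layer network with preactivations $\pm(x_i-x_j)$, $\pm x_i-1$ and $\pm x_i'$. Each input feeds a bounded number of neurons, so $K=O(1)$ and $\kappa=O(n^{-1/2})$. The mean slope has length at least $1/2$, so $w\ge cn$.

The network is also $(n/9)$-regular. Its influences are at most $3/\sqrt n$, and each hidden preactivation is affine with a slope of length at least $1$. For the output, take the unit vector along $(\mathbf 0,\1)$, and let $G$ be the event that at least half of the $|x_i'|$ exceed $1/N$.

Clipping $\x$ to $[-1,1]^n$ does not decrease $g$, and $g$ is convex on this cube. Hence $g$ never exceeds twice the maximum cut. If a cut of size at least $k$ exists, then $g\ge2k-\delta n$ at all points of the cube within $\ell^\infty$-distance $\delta/3$ of its sign vector. These points have probability at least $e^{-C'n}$, where $C'$ depends only on $\delta$.

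Let $t=(2k+Bn)/\lceil\sqrt n\,\rceil$ for a large constant $B$, and let $\bar\Phi$ be the Gaussian tail function. In the two cases,
\begin{align*}
p\ge p_1:=e^{-C'n}\,\bar\Phi\big((B+\delta)\sqrt n\big),\qquad\text{respectively}\qquad p\le\bar\Phi\big((B+2\delta)\sqrt n\big)\le e^{(C'-B\delta)n}p_1 .
\end{align*}
For large $B$, the second bound is at most $p_1/10$. Since $p_1\ge e^{-O(n)}$, the additive errors in the statement are also at most $p_1/10$ when $C$ is large. Comparing $\hat p$ with $p_1/3$ then decides the cut problem.
\end{proof}

\section{Conclusion}
We have shown that very small tail probabilities of ReLU networks can be computed in polynomial time, without enumerating activation patterns. The limit is set by the influence of individual neurons. We located it up to a constant factor in the exponent for sums of subnetworks, and up to logarithmic factors for regular fully connected networks of fixed depth.

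The results have limits. The polynomial running times are large, and we have run no experiments. The loss in Theorem~\ref{thm:deep} grows at least exponentially with depth. Theorem~\ref{thm:hard} shows that the dependence on $q$ is optimal in the worst case, but it does not show that the exponents $2/5$ and $1/2$ in the corollaries are optimal. In particular, we do not know whether probabilities as small as $e^{-cn}$ can be reached for deep random networks of width $n$.

\appendix
\section{Extension to Mixtures and Several Classes}
\label{app}
Let the input have distribution $\sum_k\alpha_k\mathcal N(\bmu_k,\bSigma_k)$. Then $p=\sum_k\alpha_kp_k$, where $p_k$ is the tail probability of the network $\x\mapsto f(\bmu_k+\bSigma_k^{1/2}\x)$. Suppose each of these networks satisfies the hypotheses of Theorem~\ref{thm:sum} or Theorem~\ref{thm:deep}. Estimate each $p_k$, taking medians so that all estimates succeed together. The weighted sum has relative error $\varepsilon$, plus at most the largest of the additive errors.

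A classifier with $r+1$ classes errs when one of $r$ logit differences $g_1,\dots,g_r$ is positive. Let $s(\x)$ be the number of positive differences. Following Karp and Luby \cite{kl}, write
\begin{align*}
P\big(\max_jg_j>0\big)=\sum_j\E_\gamma\Big[\frac{\1[g_j>0]}{\max\{s,1\}}\Big].
\end{align*}
To estimate term $j$, run Algorithm~\ref{alg:tail} on $g_j$ with $t=0$, and divide each summand of the returned average by $\max\{s(\x_i),1\}$. This lowers the mean of the last factor in Lemma~\ref{lem:alg} by a factor of at most $r$, so the proof is unchanged when $N\ge r$. If each $g_j$ satisfies the hypotheses of one of the two theorems, the sum has relative error $\varepsilon$, plus the sum of the $r$ additive errors.

\end{document}
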